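# Active Learning with an Unknown Kernel at the Risk of the Best Kernel's Own Design

Claude

*Autonomous unpublished manuscript*

## Abstract

In Gaussian process (GP) active learning, the kernel determines both the fit and the queries. A learner with $M$ candidate kernels and budget $T$ can afford to follow only one of their designs. We show that it can nevertheless match the mean squared error of the best kernel run alone on its own design, with leading constant arbitrarily close to one. The result holds for every bounded target and needs no loss gap, stationarity or correct specification. Its remainder is $\tilde O(M^2/T)$. Consequently, the Bayes risk of the optimal adaptive policy that knows the kernel is asymptotically attainable for every dictionary with $M\ll\sqrt T$, and we prove that this threshold is sharp up to logarithms. For larger dictionaries, we run Hedge over the experts' designs and obtain a remainder polylogarithmic in $M$ against policies that are robust to misspecification. Conversely, every kernel whose Bayes risk is not robust generates a dictionary on which the known-kernel risk is unattainable.

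## 1 Introduction

A GP surrogate uses its kernel twice in Bayesian active learning (BAL): to choose where to observe, and to turn the observations into predictions. When the kernel is uncertain, it is common to keep a dictionary of candidates and reweight them as data arrive [1, 2].

Aravindan et al. [1] treat this as prediction with expert advice. They show that if one kernel has a persistent advantage in per-round loss, the weights concentrate on it. The mixture's predictive variance then approaches that kernel's, up to a disagreement term. Their experiments ask a stronger question: *is the final error as small as if the best kernel had been used from the start?*

This comparison is counterfactual. Each kernel would have collected different data, and its loss on the mixture's queries does not measure its performance on its own. Dividing the budget leaves each kernel $T/M$ queries, while passive sampling gives up the benefit of design. Even for two kernels, it is not evident that a constant-factor loss can be avoided. We prove that it can, and we identify the dictionary size at which this stops being possible.

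When all estimators share one design, oracle inequalities with leading constant tending to one are classical [3, 4, 5]. For a single linear model, good sampling densities are also well understood [6, 7]. The conflict between the two problems is known as the active learning/model selection dilemma. Sugiyama and Rubens [8] and Ali et al. [9] propose methods for it and evaluate them empirically. Fermín and Ludeña [10] give probability bounds for a penalized choice of model and sampling scheme. For GPs, Krause and Guestrin [11] bound the advantage of sequential design through the entropy of the hyperparameters.

The closest guarantee for kernel dictionaries is due to Meyer and Musco [12]. They obtain a constant-factor approximation for stationary kernels on an interval, with a sample size logarithmic in $M$. Their argument rests on one sampling density that suits all such kernels [13]. No such density exists for general kernels, whose optimal designs can have disjoint supports. To our knowledge, no published result competes with arbitrary model-specific designs with leading constant tending to one.

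### Contributions

- We prove an oracle inequality with leading constant $1+\delta$ against $M$ arbitrary fixed-design linear estimators, each run on its own design (Theorem 4.4). It gives asymptotic Bayes optimality with an unknown kernel (Corollary 5.1).
- We show that this fails once $M\ge C\sqrt{T\ln T}$, so the exponent in the remainder $M^2/T$ cannot be lowered (Theorem 5.4).
- For experts with bounded operator norm and moderate leverage, we reduce the dependence on $M$ to $\ln^2M$ and keep the leading constant (Theorem 4.6). The method rewards an expert for sampling where the current fit is wrong.
- We deduce a guarantee against all adaptive policies that tolerate misspecification (Corollary 5.3), with a converse that applies to every kernel (Theorem 5.5).

## 2 Background

### 2.1 Active Learning for Regression

Let $\mathcal X$ be a finite pool with a known, strictly positive probability measure $\mu$. Norms, adjoints and traces refer to $\langle u,u'\rangle=\sum_x\mu(x)u(x)u'(x)$. We write $u\otimes u$ for the operator $u'\mapsto\langle u,u'\rangle u$. A random function $z$ has covariance operator $\operatorname{Cov}z=\mathbb E[(z-\mathbb Ez)\otimes(z-\mathbb Ez)]$.

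A query at $x$ returns $y=f(x)+\xi$ with independent noise $\xi\sim\mathcal N(0,1)$, so the known noise level is our unit. Points may be queried repeatedly. A learner chooses queries adaptively, outputs $\hat f$, and has risk $\mathbb E\|\hat f-f\|^2$.

Until Section 5, $f$ is fixed and $|f|\le B$ for a known $B\ge1$. Clipping an estimate to $[-B,B]$ cannot increase its squared error, and caps it at $4B^2$. Throughout, $M,T\ge2$, $\ell=\ln(MT)$ and $\delta\in(0,1]$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.2 Linear Experts

Write a linear operator as $Lu=\sum_x\mu(x)u(x)L_x$, where each $L_x$ is a function on $\mathcal X$. A *design* $p$ is a probability density with respect to $\mu$. An *expert* is a pair $(L,p)$ with $p(x)>0$ whenever $L_x\ne0$. With the convention $0/0=0$, define
$$
\Gamma=\sum_x\mu(x)\frac{L_x\otimes L_x}{p(x)},\qquad v=\operatorname{tr}\Gamma,\qquad R(f)=\|Lf-f\|^2+\frac vT .
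$$

The expert has a *fixed design* if each $n_x=T\mu(x)p(x)$ is an integer. It then queries each $x$ exactly $n_x$ times and outputs $\sum_x\mu(x)\bar y_xL_x$, where $\bar y_x$ is the average response. Its risk is exactly $R(f)$.

We use two random estimates. A *passive estimate* of size $n$ draws $x_1,\dots,x_n$ independently from $\mu$ and returns $\tilde f=\frac1n\sum_iy_i\mathbf 1_{x_i}/\mu(x_i)$. It satisfies
$$
\mathbb E\tilde f=f,\qquad \operatorname{Cov}\tilde f\preceq\frac{2B^2}nI. \tag{1}
$$

Next, fix a baseline $g$, a set $U$, and a design $q$ that is positive wherever $L_x\neq0$. A *weighted estimate* of size $n$ draws the $x_i$ independently from $q\mu$ and returns
$$
z(L,q,g,U)=Lg+\frac1n\sum_{i:\,x_i\notin U}\frac{y_i-g(x_i)}{q(x_i)}L_{x_i}.
$$
With $e=f-g$, bounding covariance by second moment gives
$$
\mathbb Ez=Lf-L(\mathbf 1_Ue),\qquad
\operatorname{Cov}z\preceq\frac1n\sum_{x\notin U}\mu(x)\big(1+e(x)^2\big)\frac{L_x\otimes L_x}{q(x)}. \tag{2}
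$$

### 2.3 Gaussian Processes

Under $f\sim\mathcal{GP}(0,k)$, the posterior mean is linear in the responses and the posterior covariance depends only on the query locations. Hence GP regression with fixed hyperparameters, using maximum-variance sampling or any other deterministic rule based on the posterior covariance, is a fixed-design expert.

Let $\mathcal R(k,T)$ be the smallest risk under this prior among all adaptive, randomized learners with $T$ queries. Given any transcript, the expected loss is at least the integrated posterior variance at the queried locations. Therefore $\mathcal R(k,T)$ is attained by a fixed-design expert.

## 3 Methodology

We are given experts $(L_m,p_m)$ for $m=1,\dots,M$, with associated quantities $\Gamma_m$, $v_m$ and $R_m$. Since $v_m$ is known, only the biases need to be compared. We do this with a small fraction of the budget and give the rest to the winner.

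### 3.1 Scoring an Expert Without Running It

One *repetition* produces three independent objects: random functions $(z_m)_m$, an identically distributed family $(z'_m)_m$, and a passive estimate $\tilde f$. The score of expert $m$ is
$$
S_m=\langle z_m-\tilde f,\;z_m'-\tilde f\rangle .
$$
The two independent copies remove the large variance of $z_m$ from the mean score, as in the estimation of quadratic functionals [14].

Let $J$ be the least odd integer with $J\ge16\ell$. Given penalties $c_m\ge0$, run $J$ independent repetitions and select
$$
\hat m\in\arg\min_m\max_{m'}\Theta(m,m'),\qquad
\Theta(m,m')=\operatorname{median}(S_m-S_{m'})+c_m-c_{m'}. \tag{3}
$$
This is a median-of-means tournament in the style of [15, 16].

### 3.2 Hedge for Design Mixing

A large dictionary does not allow separate samples for each expert. Instead we use a current fit $g$, with $|g|\le B$, as a substitute for observations. The shared design then needs to cover each $p_m$ only where the residual $e=f-g$ is substantial.

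**Sampling the residual.** A *coin* at $x$ is $\operatorname{sign}(y-g(x)+\xi')$, where $y$ is a fresh response and $\xi'\sim\mathcal N(0,4B^2-1)$ is generated by the learner.

Fix an integer $1\le H\le T$. A *probe* draws $x\sim\mu$ and accepts it immediately with probability $1/H$. Otherwise it runs two independent random walks from zero in lockstep, using coins at $x$ as steps. It rejects as soon as either walk returns to zero, and accepts if both survive $H$ steps.

An *attempt* runs probes until one accepts, and returns the accepted point. It starts a new probe only while it has used at most $4H(3+\ln H)$ queries. If it cannot start another probe, it fails.

**Updating the weights.** Fix $K\ge1$ and make $s=\lceil K\ell\rceil$ independent attempts. Start from uniform weights $w^{(1)}$, and put $p^{(t)}=\sum_mw_m^{(t)}p_m$. If attempt $t$ returns $x_t$, apply Hedge [17] with the following gains:
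$$
u_m^{(t)}=\frac{p_m(x_t)}{p_m(x_t)+Kp^{(t)}(x_t)},\qquad w_m^{(t+1)}\propto w_m^{(t)}\exp\big(u_m^{(t)}\big). \tag{4}
$$
A failed attempt gives zero gains. The output is
$$
\bar p=\frac1s\sum_{t=1}^sp^{(t)},\qquad U_m=\{x:p_m(x)>K\bar p(x)\}.
$$
The gain (4) is motivated by the competitive optimality of log-optimal portfolios [18], with designs in the role of assets.

### 3.3 Query Selection

**Algorithm 1 (small dictionaries).** Set $\alpha=\delta/20$, $\kappa=B^2/\alpha^2$ and $n=\lfloor\delta T/(2J(2M+3))\rfloor$. If $n=0$, return $0$.

1. Let $P_m$ be the orthogonal projection onto the eigenspaces of $\Gamma_m$ with eigenvalue above $\kappa$.
2. Select $\hat m$ by (3), with $c_m=v_m/T$ and
$$z_m=(I-P_m)\,z(L_m,p_m,0,\emptyset)+P_m\tilde f'.$$
Here $\tilde f'$ is an independent passive estimate shared by the family $(z_m)_m$. All estimates have size $n$.
3. Run expert $\hat m$ on its $T$ queries to obtain $\hat g$. Draw a passive estimate $\tilde f_0$ of size $\lceil\alpha T\rceil$.
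4. Return $(I-P_{\hat m})\hat g+P_{\hat m}\tilde f_0$, clipped.

The range of $P_m$ consists of directions in which expert $m$ is too noisy to be scored cheaply. There are few such directions, so we estimate them passively.

**Algorithm 2 (one round for large dictionaries).** The inputs are a fit $g$, an integer $1\le N\le T$, an accuracy $\alpha\in(0,1/2]$ and a bound $\Lambda\ge1$. Set $K=\Lambda^2/\alpha^2$, $H=\lfloor\alpha N/(36s\ell)\rfloor$ and $n=\lfloor\alpha N/(6J)\rfloor$. If $H=0$ or $n=0$, return $g$.

1. Compute $\bar p$ and the sets $U_m$ as in Section 3.2. Put $q=(1+\bar p)/2$.
2. Select $\hat m$ by (3), with $c_m=v_m/N$ and $z_m=z(L_m,q,g,U_m)$. All estimates have size $n$, and the whole family $(z_m)_m$ uses the same $n$ queries.
3. Return a fresh estimate $z(L_{\hat m},p_{\hat m},g,\emptyset)$ of size $N$, clipped.

### 3.4 Computational Complexity

Given the experts, both algorithms use polynomially many arithmetic and spectral operations in $|\mathcal X|$, $M$ and $T$. The experts of Corollary 5.3 are obtained from convex programs. Those of Corollary 5.1 are optimal fixed designs, which we do not claim can be computed efficiently. Theorem 4.4 applies to whichever designs are used in their place.

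## 4 Theoretical Analysis

We first analyze the scoring rule and the mixed design, and then combine them.

**Lemma 4.1.** *Suppose that $\operatorname{Cov}\tilde f$ and every $\operatorname{Cov}z_m$ have operator norm at most $\tau$. Suppose also that $\operatorname{tr}\operatorname{Cov}z_m\le\lambda c_m$ for all $m$, where $\lambda\ge2$. Put $Q_m=\|\mathbb Ez_m-f\|^2+c_m$. For $\alpha\in(0,1/2]$, with probability at least $1-T^{-2}$,*
$$
Q_{\hat m}\le(1+8\alpha)\min_mQ_m+\frac{24\tau\lambda}\alpha .
$$

*Proof.* Fix $m$. Write $d=\mathbb Ez_m-f$, and let $\zeta,\zeta',\eta$ be the centered versions of $z_m,z_m',\tilde f$. Then $S_m=\|d\|^2+\|\eta\|^2+Z_m$, where
$$
Z_m=\langle d,\zeta+\zeta'-2\eta\rangle+\langle\zeta,\zeta'\rangle-\langle\zeta+\zeta',\eta\rangle .
$$
By independence, the six terms in this expansion are uncorrelated. Each of the three bilinear terms has second moment at most $\tau\operatorname{tr}\operatorname{Cov}z_m$. Thus
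$$
\mathbb EZ_m^2\le6\tau\|d\|^2+3\tau\lambda c_m\le3\tau\lambda Q_m .
$$

The term $\|\eta\|^2$ cancels in $S_m-S_{m'}$. By Chebyshev's inequality, with probability at least $3/4$,
$$
|Z_m-Z_{m'}|\le2\sqrt{3\tau\lambda Q_m}+2\sqrt{3\tau\lambda Q_{m'}}\le\alpha(Q_m+Q_{m'})+\beta,
$$
where $\beta=6\tau\lambda/\alpha$. By Hoeffding's inequality, the median violates this bound with probability at most $\exp(-J/8)\le(MT)^{-2}$. So, with probability at least $1-T^{-2}$, all pairs satisfy
$$
|\Theta(m,m')-(Q_m-Q_{m'})|\le\alpha(Q_m+Q_{m'})+\beta .
$$

Let $m^*$ minimize $Q_m$. On this event,
$$
(1-\alpha)Q_{\hat m}-(1+\alpha)Q_{m^*}-\beta\le\Theta(\hat m,m^*)\le\max_{m'}\Theta(m^*,m')\le2\alpha Q_{m^*}+\beta .
$$
Rearranging proves the claim. ∎

The next lemma shows that an attempt samples approximately in proportion to the unknown squared residual.

**Lemma 4.2.** *An attempt uses at most $18H\ell$ queries and succeeds with probability at least $1/2$. Given success, its output has a law $\rho$ such that, for every $U\subseteq\mathcal X$,*
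$$
\|\mathbf 1_Ue\|^2\le\Big(\frac32\|e\|^2+\frac{18B^2}H\Big)\rho(U).
$$

*Proof.* A coin at $x$ has mean $\theta=2\Phi(e(x)/(2B))-1$, where $\Phi$ is the standard normal distribution function. On $[0,1]$ we have $0.68t\le2\Phi(t)-1\le0.8t$. Since $|e|\le2B$,
$$
\frac{e(x)^2}{9B^2}\le\theta^2\le\frac{e(x)^2}{6B^2}.
$$

By the ballot theorem [19, §3.10], a walk $W_t$ from zero with i.i.d. $\pm1$ steps avoids zero at times $1,\dots,t$ with probability $\mathbb E|W_t|/t$. Both walks therefore survive $t$ steps with probability between $\theta^2$ and $\theta^2+1/t$. The acceptance probability $a(x)$ of a probe at $x$ thus satisfies
$$
\max\{\theta^2,1/H\}\le a(x)\le\theta^2+2/H .
$$
Summing the survival probabilities, the probe's expected cost is at most
$$
2(H\theta^2+2+\ln H)\le2H(3+\ln H)\,a(x).
$$

By Wald's identity, the expected cost up to the first acceptance is at most $2H(3+\ln H)$. Markov's inequality gives the success probability. The total cost is at most $4H(3+\ln H)+2H\le18H\ell$.

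Whether a probe is started depends only on earlier probes. Hence $\rho=a\mu/\bar a$, where $\bar a=\sum_x\mu(x)a(x)\le\|e\|^2/(6B^2)+2/H$. Finally, $e^2\le9B^2a$ gives $\|\mathbf 1_Ue\|^2\le9B^2\bar a\rho(U)$. ∎

**Lemma 4.3.** *With probability at least $1-T^{-2}$, for all $m$,*
$$
\|\mathbf 1_{U_m}e\|^2\le\frac{60\|e\|^2+720B^2/H}K .
$$

*Proof.* The gains satisfy $\sum_mw_m^{(t)}u_m^{(t)}\le1/K$. Since $\exp(u)\le1+2u$ on $[0,1]$,
$$
\frac1M\sum_m\exp\Big(\sum_tu_m^{(t)}\Big)\le(1+2/K)^s .
$$
It follows that $\sum_tu_m^{(t)}\le\ell+2s/K$ for every $m$.

Let $\bar u_m^{(t)}$ be the mean of $u_m^{(t)}$ given the earlier attempts. Since $\exp(-u)\le1-u/2$ on $[0,1]$, the process $\exp\sum_t(\bar u_m^{(t)}/2-u_m^{(t)})$ is a supermartingale. By Markov's inequality and a union bound, with probability at least $1-T^{-2}$, every $m$ satisfies
$$
\sum_t\bar u_m^{(t)}\le2\sum_tu_m^{(t)}+4\ell\le\frac{10s}K .
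$$

Attempts succeed with probability at least $1/2$, and the gain is convex in $p^{(t)}(x)$. Therefore
$$
\mathbb E_\rho\Big[\frac{p_m}{p_m+K\bar p}\Big]\le\frac{20}K .
$$
The ratio exceeds $1/2$ on $U_m$, so $\rho(U_m)\le40/K$. Now apply Lemma 4.2. ∎

Lemma 4.3 does not require the weights to concentrate. Their average covers every expert outside a set that carries little of the residual.

Our first oracle inequality needs only the scoring lemma.

**Theorem 4.4.** *For any $M$ fixed-design experts and any $f$ with $|f|\le B$, Algorithm 1 uses at most $(1+\delta)T$ queries and satisfies*
$$
\mathbb E\|\hat f-f\|^2\le(1+\delta)\min_mR_m(f)+\frac{CB^6M^2\ell^2}{\delta^5T}.
$$

*Proof.* If $n=0$, the remainder exceeds $B^2$ and the claim is trivial. Otherwise the number of queries is $T+\lceil\alpha T\rceil+J(2M+3)n\le(1+\delta)T$.

We have $\mathbb Ez_m-f=(I-P_m)(L_mf-f)$, so $Q_m\le R_m(f)$. By (1) and (2),
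$$
\operatorname{Cov}z_m\preceq\frac{2B^2}n\big[(I-P_m)\Gamma_m(I-P_m)+P_m\big].
$$
The bracket is $\Gamma_m$ with each eigenvalue above $\kappa\ge1$ replaced by $1$. Its norm is at most $\kappa$ and its trace is at most $v_m$. Lemma 4.1 therefore applies with $\tau=2B^2\kappa/n$ and $\lambda=2B^2T/n$. For these values,
$$
\frac{\tau\lambda}\alpha=\frac{4B^6T}{\alpha^3n^2}\le\frac{CB^6M^2\ell^2}{\delta^5T}.
$$

Steps 3 and 4 use fresh data, and $\operatorname{rank}P_m\le v_m/\kappa$. Given $\hat m=m$, the risk is thus at most
$$
Q_m+\frac{2B^2}{\alpha T}\cdot\frac{v_m}\kappa\le(1+2\alpha)Q_m .
$$
We have $(1+2\alpha)(1+8\alpha)\le1+\delta$. The failure event of Lemma 4.1 contributes at most $4B^2/T^2$. ∎

For large dictionaries we restrict the experts, but still make no assumption on $f$ beyond boundedness.

**Assumption 1.** For some $\Lambda\ge1$, all experts satisfy $\|L_m\|\le\Lambda$ and $\|L_{m,x}\|^2\le Dp_m(x)$ for every $x$. Here $D=c\delta^2T/\ln T$, with $c$ sufficiently small.

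The first condition limits how much an expert amplifies a perturbation of $f$. Orthogonal projections and population ridge smoothers satisfy it with $\Lambda=1$.

To interpret the second condition, put
$$
A(L)=\sum_x\mu(x)\|L_x\|,\qquad F(L)=\sum_x\mu(x)\|L_x\|^2=\operatorname{tr}(LL^*).
$$
By Cauchy–Schwarz, the minimum of $v$ over designs is $A(L)^2$, whereas passive sampling gives $v=F(L)$. For $\delta<1$ and $L\neq0$, the design
$$
p(x)=(1-\delta)\frac{\|L_x\|}{A(L)}+\delta\frac{\|L_x\|^2}{F(L)} \tag{5}
$$
has $v\le A(L)^2/(1-\delta)$. It meets the second condition whenever $F(L)\le\delta D$. So the degrees of freedom need only be somewhat below the budget.

**Lemma 4.5.** *Under Assumption 1, Algorithm 2 uses at most $(1+\alpha)N$ queries. For an absolute constant $C_0\ge1$, its output $g'$ satisfies*
$$
\mathbb E\|g'-f\|^2\le(1+C_0\alpha)\frac TN\min_mR_m(f)+\Big(C_0\alpha+\frac DN\Big)\|g-f\|^2+\frac{C_0B^4\Lambda^4\ell^2}{\alpha^5N}.
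$$

*Proof.* The three steps use at most $18sH\ell+3Jn+N\le(1+\alpha)N$ queries. If $H=0$ or $n=0$, then $N\le CK\ell^2/\alpha$, and the last term exceeds $4B^2$ for large $C_0$. Assume now that $H,n\ge1$.

Condition on Step 1. We have $1+e^2\le5B^2$ and $q\ge1/2$ everywhere, and $q\ge p_m/(2K)$ outside $U_m$. Also $\sum_x\mu(x)L_x\otimes L_x=LL^*$. Hence (2) gives
$$
\|\operatorname{Cov}z_m\|\le\frac{10B^2\Lambda^2}n,\qquad\operatorname{tr}\operatorname{Cov}z_m\le\frac{10B^2Kv_m}n .
$$
Lemma 4.1 applies with $\tau=10B^2\Lambda^2/n$ and $\lambda=10B^2KN/n$. These give $\tau\lambda/\alpha\le CB^4\Lambda^4\ell^2/(\alpha^5N)$.

Put $R_m^N=\|L_mf-f\|^2+v_m/N$, so that $R_m^N\le(T/N)R_m(f)$. On the event of Lemma 4.3, the formula for the mean in (2) gives, for all $m$,
$$
\Big(\sqrt{Q_m}-\sqrt{R_m^N}\Big)^2\le\Lambda^2\|\mathbf 1_{U_m}e\|^2\le C\alpha^2\Big(\|e\|^2+\frac{B^2}H\Big).
$$
Apply $(a+b)^2\le(1+\alpha)a^2+2b^2/\alpha$ once to $\hat m$ and once to the minimizer of $R_m^N$. With probability at least $1-2T^{-2}$,
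$$
R_{\hat m}^N\le(1+C\alpha)\min_mR_m^N+C\alpha\|e\|^2+\frac{C\alpha B^2}H+\frac{C\tau\lambda}\alpha .
$$
Both $\alpha B^2/H\le CB^2K\ell^2/N$ and the failure contribution $8B^2/T^2$ are absorbed by the stated remainder.

Finally, (2) and Assumption 1 bound the conditional risk of Step 3 by $R_{\hat m}^N+D\|e\|^2/N$. ∎

**Theorem 4.6.** *Under Assumption 1, there is a learner with at most $(1+\delta)T$ queries such that, for every $f$ with $|f|\le B$,*
$$
\mathbb E\|\hat f-f\|^2\le(1+\delta)\min_mR_m(f)+\frac{CB^4\Lambda^4\ell^2}{\delta^{10}T}.
$$

*Proof.* If $D<1$, the remainder exceeds $B^2$ and we may output $0$. Assume $D\ge1$.

Start from $g_0=0$. For $j=1,\dots,j_0=\lceil\log_2T\rceil$, obtain $g_j$ from $g_{j-1}$ by Algorithm 2, with
$$
\alpha=\frac1{8C_0},\qquad N_j=\Big\lceil8D+\frac{2^{j-j_0}\delta T}{16}\Big\rceil .
$$
These rounds use at most $18Dj_0+\delta T/4\le\delta T/2$ queries.

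Put $\Psi=\min_mR_m(f)+B^4\Lambda^4\ell^2/T$. Lemma 4.5 gives
$$
\mathbb E\|g_j-f\|^2\le\tfrac14\,\mathbb E\|g_{j-1}-f\|^2+C2^{j_0-j}\Psi/\delta .
$$
Summing the geometric series yields $\mathbb E\|g_{j_0}-f\|^2\le C\Psi/\delta$.

Run one more round from $g_{j_0}$, with $N=T$ and $\alpha=c\delta^2$. For small $c$, we have $C_0\alpha\le\delta/2$ and $(C_0\alpha+D/T)\,C\Psi/\delta\le\delta\Psi/2$. Lemma 4.5 now gives both the risk bound and the query bound. ∎

## 5 Bayesian Active Learning

We now specialize to a dictionary $k_1,\dots,k_M$. The comparison is with all adaptive learners that know the kernel, at the same budget.

**Assumption 2.** Every kernel in the dictionary satisfies $k_m(x,x)\le2$ for all $x$.

Any other constant bound would serve for the upper bounds. Write $\bar\ell=\ln(MT|\mathcal X|)$.

### 5.1 Benchmarks

The first benchmark is the Bayes risk $\mathcal R(k,T)$. The second accounts for misspecification. For a kernel $\Delta$, write $\operatorname{tr}\Delta=\sum_x\mu(x)\Delta(x,x)$. For $\Lambda\ge1$, define the *robust Bayes risk*
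$$
\mathcal R_\Lambda(k,T)=\sup_\Delta\big\{\mathcal R(k+\Delta,T)-\Lambda^2\operatorname{tr}\Delta\big\},
$$
where $\Delta$ ranges over positive semidefinite kernels. If an adaptive policy has risk at most $\varepsilon+\Lambda^2\operatorname{tr}\Delta$ under every perturbed prior $k+\Delta$, then $\varepsilon\ge\mathcal R_\Lambda(k,T)$.

We also use the convex program
$$
V_\Lambda(k,T)=\min_{\|I-L\|\le\Lambda}G_k(L),\qquad G_k(L)=\mathbb E_{f\sim\mathcal{GP}(0,k)}\|Lf-f\|^2+\frac{A(L)^2}T .
$$
Finally, let $\operatorname{tail}_d(k)$ be the sum of the eigenvalues of the covariance operator of $k$, excluding the $d$ largest.

### 5.2 Theoretical Analysis

**Corollary 5.1.** *Under Assumption 2, there is one learner with at most $T$ queries such that, for every $m$ and $f\sim\mathcal{GP}(0,k_m)$,*
$$
\mathbb E\|\hat f-f\|^2\le(1+\delta)\,\mathcal R(k_m,T)+\frac{CM^2\bar\ell^{\,5}}{\delta^5T}.
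$$

*Proof.* We first compare nearby budgets. Let $\Sigma$ be the posterior covariance kernel for an optimal design $x_1,\dots,x_n$. By the rank-one update formula and Assumption 2, deleting observation $i$ increases the variance at $x$ by at most $3\Sigma(x,x_i)^2$.

The posterior mean at $x$ is $\sum_i\Sigma(x,x_i)y_i$. The noise part of its mean squared error is $\sum_i\Sigma(x,x_i)^2$, which is therefore at most $\Sigma(x,x)$. Deleting a uniformly random observation shows that $\mathcal R(k_m,n-1)\le(1+3/n)\mathcal R(k_m,n)$. Consequently
$$
\mathcal R(k_m,T')\le(T/T')^3\,\mathcal R(k_m,T)\qquad(1\le T'\le T). \tag{6}
$$

Let $\delta'=c\delta$ and $T'=\lfloor T/(1+\delta')\rfloor$. We may assume $\delta'T\ge4$, since otherwise the bound is trivial. Apply Theorem 4.4 with accuracy $\delta'$ to the $M$ optimal fixed-design experts for budget $T'$, taking $B=1+\sqrt{8\ln(2T|\mathcal X|)}$.

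The event $\|f\|_\infty>B$ has probability at most $T^{-2}$. By Cauchy–Schwarz, it contributes at most $CB^2/T$ to the risk. On its complement, apply the theorem conditionally on $f$. Since $\mathbb ER_m(f)=\mathcal R(k_m,T')$, inequality (6) completes the proof. ∎

In particular, letting $\delta$ decrease slowly, the ratio to the known-kernel optimum tends to one whenever $T\mathcal R(k_m,T)/(M^2\bar\ell^{\,5})\to\infty$.

For large dictionaries, duality supplies experts of bounded operator norm.

**Lemma 5.2.** *For every kernel $k$, we have $V_\Lambda(k,T)\le\mathcal R_\Lambda(k,T)$.*

*Proof.* Section 2.3 and the inequality $v\ge A(L)^2$ show that every kernel $k'$ satisfies
$$
\mathcal R(k',T)\ge\inf_LG_{k'}(L). \tag{7}
$$

The function $G_k$ is convex. The constraint $(I-L)^*(I-L)\preceq\Lambda^2I$ is convex in the semidefinite order and strictly feasible at $L=I$. Lagrangian duality therefore gives a positive semidefinite multiplier $\Delta$ such that, for all $L$,
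$$
G_k(L)+\operatorname{tr}\big((I-L)\Delta(I-L)^*\big)-\Lambda^2\operatorname{tr}\Delta\ge V_\Lambda(k,T).
$$
Identify $\Delta$ with the kernel whose covariance operator it is. The first two terms then equal $G_{k+\Delta}(L)$. Apply (7) with $k'=k+\Delta$. ∎

**Corollary 5.3.** *Fix $\Lambda\ge1$ and put $d=\lfloor c\delta^3T/(\Lambda^2\ln T)\rfloor$. Under Assumption 2, there is one learner with at most $T$ queries that has the following guarantee. For every $m$, if $f=f_0+f_1$ with $f_0\sim\mathcal{GP}(0,k_m)$ and $f_1$ any fixed function with $|f_1|\le1$, then*
$$
\mathbb E\|\hat f-f\|^2\le(1+\delta)\Big(\mathcal R_\Lambda(k_m,T)+\operatorname{tail}_d(k_m)+2\Lambda^2\|f_1\|^2\Big)+\frac{C\Lambda^4\bar\ell^{\,4}}{\delta^{10}T}.
$$
*The same bound holds with $V_\Lambda$ in place of $\mathcal R_\Lambda$.*

*Proof.* Let $L$ attain $V_\Lambda(k_m,T)$, and let $\Pi$ project onto the $d$ leading eigenfunctions of $k_m$. Put $L_m=\Pi L$. Then
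$$
\|L_m\|\le2\Lambda,\qquad F(L_m)\le4\Lambda^2d,\qquad A(L_m)\le A(L).
$$
For every $u$,
$$
\|u-L_mu\|^2=\|(I-\Pi)u\|^2+\|\Pi(I-L)u\|^2 .
$$
Since $f_0$ is centered, it follows that
$$
\mathbb E\|L_mf-f\|^2+\frac{A(L_m)^2}T\le V_\Lambda(k_m,T)+\operatorname{tail}_d(k_m)+2\Lambda^2\|f_1\|^2 .
$$

Choose $\delta'$, $T'$ and $B$ as in Corollary 5.1. Give $L_m$ the design (5) with parameter $\delta'$, or $p_m=1$ if $L_m=0$. By the choice of $d$, Assumption 1 holds with parameters $2\Lambda,\delta',T'$.

Apply Theorem 4.6, handling the event $\|f\|_\infty>B$ as before. The changes of design and budget cost a factor $1+C\delta'$. This proves the bound with $V_\Lambda$, and Lemma 5.2 gives the bound with $\mathcal R_\Lambda$. ∎

*Remark.* For some nonstationary families this gives the ordinary Bayes risk. Suppose the pool is split into independent cells, each a periodic grid on which $\mu$ is constant and $k$ is stationary.

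The expected value of $R(f)$ is jointly convex in $(L,p)$ and invariant under translation of any cell. So an optimal $p$ can be taken constant on cells. The optimal $L$ is then a ridge smoother on each cell, and $0\preceq L\preceq I$. By (7), $V_1(k,T)\le\mathcal R(k,T)$. The partition may differ from kernel to kernel, and the remainder is still polylogarithmic in $M$.

### 5.3 Lower Bounds

Proofs for this subsection are in Appendix A. For pools of polynomial size, Corollary 5.1 gives vanishing excess risk whenever $M=o(\sqrt T/\ln^{5/2}T)$. The next result shows that this threshold is sharp up to logarithms.

**Theorem 5.4.** *Let $T$ be a sufficiently large power of two, and let $M\ge C\sqrt{T\ln T}$. There are $M$ kernels satisfying Assumption 2, on a pool of at most $(M+1)T$ points, with $\mathcal R(k_m,T)\le0.17$ for every $m$. Yet every learner with $T$ queries has risk at least $0.21$ under some $k_m$.*

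The robust benchmark in Corollary 5.3 also reflects a real obstruction. Any kernel for which it exceeds the Bayes risk yields a hard dictionary.

**Theorem 5.5.** *Let $k(x,x)\le1$ for all $x$, and suppose that $\mathcal R_\Lambda(k,T)>\gamma\mathcal R(k,T)$ with $1<\gamma\le\Lambda^2-2$. For every $M>T+1$, there are $M$ kernels on $\mathcal X\times\{1,\dots,M\}$, satisfying Assumption 2, such that every learner with $T$ queries has, under some $k_m$, risk at least*
$$
\Big(1-\frac{T+1}M\Big)\,\gamma\,\max\{\mathcal R(k_m,T),\,\mathcal R(k,T)\}.
$$

## 6 Conclusion

An active learner can select its kernel and its design together with no first-order loss. Up to logarithms, this holds for arbitrary dictionaries of size below $\sqrt T$ and can fail above that size. Against policies that tolerate misspecification, the dependence on the dictionary size becomes polylogarithmic, at the cost of a spectral tail term.

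The results concern squared-error regression with known noise and linear experts. They do not cover experts that refit hyperparameters from their responses, although a grid of hyperparameters can be included in the dictionary. We have not optimized the powers of $\delta$, $B$, $\Lambda$ or the logarithms, and we report no experiments. We do not settle whether leading constant one is attainable for level set estimation or Bayesian optimization, where the known-kernel policy itself depends on the responses.

## Appendix A. Proofs

### A.1 Proof of Theorem 5.4

Vector and matrix norms in this proof are Euclidean.

**Construction.** Let $r=T/2$, and let $\mathsf H$ be an orthogonal $r\times r$ matrix with entries $\pm r^{-1/2}$. Define
$$
\mathsf A=\begin{pmatrix}I\\-\mathsf H\end{pmatrix},\qquad\mathsf B=\begin{pmatrix}I\\\mathsf H\end{pmatrix}.
$$
Their rows are unit vectors, $\mathsf A^\top\mathsf A=2I$ and $\mathsf A^\top\mathsf B=0$.

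The pool has $r$ target points, each of mass $0.999/r$, and $M$ blocks of $2r$ points sharing the remaining mass. Draw independent standard Gaussian vectors $\theta,u\in\mathbb R^r$ and $w_1,\dots,w_M\in\mathbb R^{2r}$. Under $k_m$, the function equals

- $\theta/\sqrt2$ on the target points;
- $\mathsf A\theta+\mathsf Bu$ on block $m$;
- $\mathsf A\theta+w_i$ on each block $i\ne m$.

All variances are at most $2$. In the *null model*, every block $i$ has values $\mathsf A\theta+w_i$.

**Known kernel.** Query each point of block $m$ once. Then $\mathsf A^\top y/2$ equals $\theta$ plus independent $\mathcal N(0,I/2)$ noise. Each coordinate of $\theta$ can thus be estimated with mean squared error $1/3$. Predicting zero on the blocks gives $\mathcal R(k_m,T)\le1/6+0.002\le0.17$.

**Null model.** A block point queried $j$ times measures a unit linear form of $\theta$ with precision $j/(j+1)\le j/2$. A target query has precision $1/2$. So, given any transcript, the posterior precision matrix of $\theta$ has trace at most $r+T/2=2r$. The posterior covariance $\Sigma$ therefore satisfies $\Sigma\preceq I$ and $\operatorname{tr}\Sigma\ge r/2$.

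Let $\hat\theta$ be $\sqrt2$ times the learner's output on the target points, and let $\mathcal E=\{\|\hat\theta-\theta\|^2\ge0.45r\}$. By Anderson's inequality, a Gaussian measure gives a ball the most mass when the ball is centered at its mean. The squared norm of an $\mathcal N(0,\Sigma)$ vector has variance at most $2r$. Chebyshev's inequality then gives
$$
\mathbb P_0(\mathcal E)\ge1-800/r. \tag{8}
$$

**Testing one block.** Put $n=\lfloor c\sqrt{r/\ln r}\rfloor$ and fix $m$. Condition on $\theta$, the other blocks, the observation noise and the learner's randomness. The learner becomes a deterministic procedure that adaptively reveals coordinates of a vector $W$.

Under the null, $W\sim\mathcal N(0,I)$. Under $k_m$, its covariance is $\mathsf B\mathsf B^\top=I+E$, where $E$ has zero diagonal and entries of magnitude at most $r^{-1/2}$. Consider the first $n$ distinct coordinates revealed, adding arbitrary ones if the learner reveals fewer.

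Suppose the set $S$ has been revealed and $x\notin S$ is next. Then $\|E_{SS}\|\le n/\sqrt r\le1/2$ and $\|E_{xS}\|\le\sqrt{n/r}$. Under $k_m$, the conditional variance of $W_x$ lies in $[1-2n/r,1]$, and its conditional mean is
$$
b=E_{xS}W_S-E_{xS}(I+E_{SS})^{-1}E_{SS}W_S .
$$
Let $Y=\max_{x'}|E_{x'S}W_S|$, with the maximum over the whole block. Since $\|E_{SS}W_S\|\le\sqrt n\,Y$, we get $|b|\le(1+2n/\sqrt r)Y\le2Y$.

Under the null, for each fixed $x'$, the sum $E_{x'S}W_S$ is a martingale as $S$ grows. Its increments are conditionally Gaussian with variance at most $1/r$. It is thus sub-Gaussian with variance proxy $n/r$, and $\mathbb E_0Y^2\le Cn\ln r/r$.

The Kullback–Leibler divergence from $\mathcal N(0,1)$ to the conditional law above is at most $2n/r+b^2$. By the chain rule, the divergence between the two laws of the $n$ revealed coordinates is at most $Cn^2\ln r/r$. For small $c$, Pinsker's inequality bounds their total variation distance by $0.02$.

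**Conclusion.** Let $T_m$ count the queries in block $m$. The event $\mathcal E\cap\{T_m\le n\}$ is determined by the conditioned variables and these $n$ coordinates. Therefore
$$
\mathbb P_m(\mathcal E)\ge\mathbb P_0(\mathcal E)-\mathbb P_0(T_m>n)-0.02 .
$$
Since $\sum_mT_m\le T$, some $m$ has $\mathbb P_0(T_m>n)\le T/(Mn)\le0.02$. For this $m$ and large $r$, (8) gives $\mathbb P_m(\mathcal E)\ge0.95$. The risk is at least $0.999\cdot(0.45/2)\cdot0.95>0.21$. ∎

### A.2 Proof of Theorem 5.5

By hypothesis, there is a kernel $\Delta$, with $\eta=\operatorname{tr}\Delta$, such that $\mathcal R(k+\Delta,T)\ge\gamma\mathcal R(k,T)+\Lambda^2\eta$. Since $\gamma\le\Lambda^2-2$,
$$
\mathcal R(k+\Delta,T)-2\eta\ge\gamma\big(\mathcal R(k,T)+\eta\big). \tag{9}
$$

**Construction.** Draw independent $f_0\sim\mathcal{GP}(0,k)$ and $f_1\sim\mathcal{GP}(0,\Delta)$. Put $\Omega=\{x:\Delta(x,x)\le1\}$ and $h=(f_0+f_1)\mathbf 1_\Omega$. Give the point $(x,i)$ mass $\mu(x)/M$. Let $k_m$ be the covariance of the function that equals $f_0$ on copy $m$ of the pool and $h$ on every other copy. Assumption 2 holds.

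**Known kernel.** Run the optimal design for $k$ on copy $m$ to obtain $\hat f_0$. Predict $\hat f_0$ there and $\hat f_0\mathbf 1_\Omega$ on the other copies. Since $f_1$ is centered and independent of $f_0$ and the data,
$$
\mathcal R(k_m,T)\le\mathcal R(k,T)+\eta. \tag{10}
$$

**Unknown kernel.** Consider the null model in which every copy equals $h$. Its observations carry no more information than noisy observations of $f_0+f_1$ at the same locations. Outside $\Omega$ we have $k(x,x)\le\Delta(x,x)$, so the integrated prior variance of $f_0+f_1$ there is at most $2\eta$. Given any null transcript, every estimate of $h$ therefore has expected squared error at least $\mathcal R(k+\Delta,T)-2\eta$.

Couple all models by using the same $f_0$, $f_1$, noise and learner randomness. The null run leaves at least $M-T$ copies unvisited. If copy $m$ is unvisited, the run under $k_m$ coincides with the null run, and its loss is at least
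$$
\frac1M\sum_{i\ne m}\|\hat f(\cdot,i)-h\|^2 .
$$
The set of unvisited copies is determined by the null transcript. Conditioning on that transcript and averaging over $m$, the average risk is at least
$$
\frac{M-T}M\cdot\frac{M-1}M\,\big(\mathcal R(k+\Delta,T)-2\eta\big).
$$
The prefactor is at least $1-(T+1)/M$. Combining this with (9) and (10) proves the theorem. ∎
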